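\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb, amsmath, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\title{The computational value of unlabeled data\\in sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
We consider linear regression with $n$ labels, $p\geq n$ covariates, Gaussian noise and an $s$-sparse parameter. Alquier and Hebiri proposed to use unlabeled points in order to reach the rate $s\log(p)/n$ under weaker hypotheses on the design. We study what such points bring to polynomial-time estimators, whose output need not be sparse or linear.

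Suppose that the population Gram matrix is well conditioned, the covariates have norm $O(\sqrt p)$ and the regression function is bounded by the noise level. Then a Transductive LASSO with $O(p\log p)$ unlabeled points reaches the rate. Assuming subexponential hardness of Learning Parity with Noise, we prove that no polynomial-time estimator reaches it on this class without unlabeled points, even up to a power of $\log p$. Assuming exponential hardness of Continuous Learning With Errors, each such estimator loses a power of $p$.

Under the same assumptions, the same losses are unavoidable if nothing is assumed on the design. This holds for fixed designs, and for Gaussian designs with known covariance. Finally we show, unconditionally, that in the worst case over Gaussian designs and at bounded signal-to-noise ratio, unlabeled points can be eliminated from any estimator, at the cost of a constant factor and an $O(1/n)$ term in the risk.
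\end{abstract}

\tableofcontents

\section{Introduction}

Labels are often expensive, while covariates come almost for free. When the dimension exceeds the number of labels, it is natural to ask whether unlabeled points can make up for the missing ones. We study this question in the model
\begin{equation}\label{model}
y_i=x_i\beta^*+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the $x_i\in\R^p$ are row vectors, $p\geq2$, and $\beta^*$ has at most $s$ nonzero coordinates. The $\varepsilon_i$ are i.i.d.\ Gaussian and independent of the design. Their variance is known and normalized to $1$. We write $X$ for the matrix with rows $x_i$, $Y$ for the vector of labels, and a prime for transposition. The notation $\|\cdot\|$ stands for the Euclidean norm or the operator norm, and $C$ for an absolute constant that may change from line to line.

A Sparsity Inequality (SI) is a bound of order $s\log(p)/n$ on the prediction error. Best subset selection satisfies an SI on every design, but it enumerates all supports. The LASSO \cite{Tib96} and the Dantzig Selector \cite{CT07} run in polynomial time, and satisfy an SI under a restricted eigenvalue hypothesis on $X$ \cite{BRT09}.

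Following Vapnik's principle of transduction \cite{Vap98}, Alquier and Hebiri \cite{AH09} added unlabeled rows $x_{n+1},\ldots,x_m$ and built estimators that use the whole $m\times p$ matrix $Z$. In their SI, the restricted eigenvalue hypothesis bears on $Z$ instead of $X$, which matters most when $n<p<m$. Such bounds were later obtained in greater generality, for a known population Gram matrix in \cite{KLT11} and for finitely many unlabeled points in \cite{BDGP18}. All of them are upper bounds, and they leave two questions open. Is the gain real, or could a better algorithm do as well without $Z$? And could a better use of $Z$ remove the hypothesis altogether?

Both questions concern estimators with arbitrary output, for which few lower bounds are known. The hardness results of \cite{ZWJ14,FKT15,GVV24} require a sparse output. Those of \cite{ZWJ17,KKMR21} apply to given families of algorithms. The closest works are \cite{BDT24,KKMR24}. They show that about $s^2$ labels are needed for Gaussian designs with unknown covariance, under a conjecture on sparse PCA with a nearly critical negative spike. Their instances become easy once the covariance is known, which is evidence that unlabeled points help. Some of the strongest algorithms for ill-conditioned designs do take the covariance as an input \cite{KKMR23}. To our knowledge, no lower bound for arbitrary polynomial-time estimators had been derived from a standard cryptographic assumption.

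In this paper we answer both questions under either of two such assumptions, stated in Section~\ref{prelim}. The gain is real: on a class of well-conditioned populations, the Transductive LASSO satisfies an SI and no polynomial-time supervised estimator does (Theorem~\ref{sep}). The hypothesis cannot be removed: without it, no polynomial-time estimator satisfies an SI, even for Gaussian designs with known covariance (Theorem~\ref{hard}). We also prove, with no complexity assumption, that denoising, transductive prediction and supervised prediction reduce to one another in the worst case over Gaussian designs, at bounded signal-to-noise ratio (Theorem~\ref{equiv}).

Several ingredients come from elsewhere. Matching a parity with a low-degree polynomial on most of the cube is the idea behind the non-rigidity of Hadamard matrices \cite{AW17}, and behind lower bounds for learning halfspaces \cite{Dan16,Tie23}. Here we absorb the remaining points into the sparse parameter. Cosine labels were derived from Continuous Learning With Errors in \cite{SZB21}. Our change of noise distribution follows the rejection and signed kernels of \cite{MW15,BBH18,LBP24}. Gaussian mixing of the rows of a fixed matrix appears in \cite{GVV24}. For least squares, giving a neutral label to the test point goes back to \cite{Vov01,AzW01,FW02}.

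Section~\ref{prelim} describes the objectives and the complexity assumptions. Section~\ref{general} deals with arbitrary designs, and Section~\ref{well} with well-conditioned populations. All proofs are gathered in Section~\ref{proofs}.

\section{Preliminaries}\label{prelim}

We compare three objectives. In each of them the signal is at most of the size of the noise, unless otherwise stated.
\begin{itemize}
\item {\bf denoising objective:} $X$ is deterministic and $\|X\beta^*\|^2\leq n$. A \emph{denoiser} maps $(X,Y)$ to any $\hat\mu\in\R^n$. Its risk is $\E\|\hat\mu-X\beta^*\|^2/n$.
\item {\bf transductive objective:} the $x_i$ and a new point $x$ are i.i.d., with $\Sigma=\E x'x$ and $\E(x\beta^*)^2\leq1$. A \emph{transductive predictor} maps $(X,Y,x)$ and a set of unlabeled points to any $\hat y\in\R$. Its risk is $\E(\hat y-x\beta^*)^2$.
\item {\bf supervised objective:} the model and the risk are the same, but a \emph{supervised predictor} only sees $(X,Y,x)$.
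\end{itemize}
The design is called Gaussian when $x\sim\cN(0,\Sigma)$, where $\Sigma$ may be singular. In that case we give $\Sigma$ itself to the transductive predictor, which can then draw as many unlabeled points as it wishes.

Estimators may be randomized and may depend on $s$. Given an estimator and a class of instances, we put
$$
\Delta(s,p)=\sup\ (n\times\text{risk}),
$$
where the supremum is over the instances of the class with dimension $p$ and $\|\beta^*\|_0\leq s$. An SI is thus the bound $\Delta(s,p)\leq Cs\log p$. For denoising, ordinary least squares gives $\Delta(s,p)\leq p$.

An estimator is \emph{polynomial} if a randomized Turing machine computes it in time polynomial in the dimensions, from its inputs rounded to polynomially many binary digits. So that our lower bounds owe nothing to rounding, we prove them on \emph{moderate} instances. These satisfy $n\leq p$ and $\|\beta^*\|\leq p^2$, together with $X'X\preceq nI$ for a fixed design, or $\Sigma\preceq I$ for a Gaussian one.

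We now state the complexity assumptions. In both, an algorithm can request independent pairs $(t,b)$, all drawn from a \emph{planted} law or all drawn from a \emph{null} law. It \emph{succeeds} if, for all large $d$, it decides between the two with both error probabilities at most $1/3$.

\begin{description}
\item[Assumption LPN$(\theta)$,] for a given $\theta\in(1/2,1)$. Let $t$ be uniform on $\{-1,1\}^d$. Under the planted law, $b$ is $\prod_{j\in J}t_j$ with its sign flipped with probability $1/4$, where $J$ is a secret uniform subset of $\{1,\ldots,d\}$. Under the null law, $b$ is a uniform sign independent of $t$. No algorithm with running time $\exp(d^\theta)$ succeeds.
\item[Assumption CLWE.] Let $t\sim\cN(0,I_d)$. Under the planted law, $b=\sqrt d\,w't+\xi$ modulo $1$, where $w$ is a secret uniform unit vector and $\xi\sim\cN(0,d^{-4})$. Under the null law, $b$ is uniform on $[0,1)$ and independent of $t$. For some $\delta_0>0$, no algorithm with running time $\exp(\delta_0d)$ succeeds.
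\end{description}

The first is the subexponential hardness of Learning Parity with Noise, which is commonly used in cryptography, see for example \cite{YZ16}. The classical algorithm of \cite{BKW03} takes time $\exp(O(d/\log d))$. The second is the exponential hardness of Continuous Learning With Errors. For these parameters, \cite{BRST21} gives a quantum reduction to this problem from the worst-case approximation of lattice problems within polynomial factors. We only use the two assumptions as they are stated above.

\section{The ``general case'': no hypothesis on the design}\label{general}

\subsection{Definition of the estimators}

Our first construction turns a predictor into a denoiser. It mixes the rows of $X$ to create a Gaussian design whose covariance is known.

\begin{dfn}\label{toden}
Let $X$ be an $N\times p$ matrix with labels $Y$, and let a predictor using $n\geq N$ labels be given. Put $\Gamma=X'X/(9n)$. Draw an $n\times N$ matrix $G$ with i.i.d.\ $\cN(0,1/(9n))$ entries. If $\|G\|\geq1$, return $\hat\mu=0$. Otherwise draw $\zeta\sim\cN(0,I_n)$ and form the sample
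$$
\tilde X=GX,\qquad \tilde Y=GY+(I-GG')^{1/2}\zeta .
$$
For $k=1,\ldots,M=4Nn$, draw $g_k\sim\cN(0,I_N)$. Let $\hat y_k$ be the prediction at the point $g_k'X/(3\sqrt n)$, computed from $(\tilde X,\tilde Y,\Gamma)$. Return
$$
\hat\mu=\frac{3\sqrt n}{M}\sum_{k=1}^M\hat y_k\,\omega(g_k),\qquad\text{where}\quad \omega(g)=\frac{N}{\E\|g_1\|}\,\frac{g}{\|g\|}.
$$
\end{dfn}

The second construction turns a denoiser into a supervised predictor. It hides the new point in the sample, with a label that is pure noise.

\begin{dfn}\label{tosup}
Let $\mathcal D$ be a denoiser for $n$ rows, with its output projected on the ball of radius $\sqrt n$. Given $n-1$ labeled points and a new point $x$, let $X_+$ be the matrix with rows $x_1,\ldots,x_{n-1},x$. Draw independently
$$
W_i\sim\cN(y_i/L,\,1-L^{-2})\quad(i<n),\qquad W_n\sim\cN(0,1/2),
$$
and a random orthogonal matrix $O$. Return $L$ times the last coordinate of $O'\mathcal D(OX_+/L,\,OW)$. In the \emph{Gaussian version}, $L=4$ and $O$ is uniform on the orthogonal group. In the \emph{bounded version}, $L=1$ and $O$ is a uniform permutation matrix.
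\end{dfn}

Both constructions consist of polynomially many calls to the given estimator and of standard linear algebra.

\subsection{Theoretical results}

We begin with the unconditional result. It does not rely on sparsity.

\begin{thm}\label{equiv}
Let $\mathcal B$ be any subset of $\R^p$ and let $n\geq2$. Assume that a transductive predictor, given $n$ labels and $\Sigma$, has risk at most $\rho$ for every Gaussian design and every $\beta^*\in\mathcal B$ with $\E(x\beta^*)^2\leq1$.
\begin{enumerate}
\item The denoiser of Definition~\ref{toden} has risk at most $27\rho+2/n$, for every $n\times p$ matrix $X$ and every $\beta^*\in\mathcal B$ with $\|X\beta^*\|^2\leq n$.
\item Applied to this denoiser, Definition~\ref{tosup} gives a supervised predictor that uses $n-1$ labels and has risk at most $C(\rho+1/n)$ for every $\beta^*\in\mathcal B$. For the Gaussian version, this holds on every Gaussian design with $\E(x\beta^*)^2\leq1$. For the bounded version, it holds on every design distribution with $|x\beta^*|\leq1$ almost surely.
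\end{enumerate}
\end{thm}

A supervised predictor is in particular a transductive one, so the three objectives are equivalent in the worst case. The supervised predictor is run once for each new point, and is not linear in $x$ in general.

\begin{rmk}
The transductive predictor is only called on multiples of the empirical Gram matrix of $X_+$. So, up to these losses, unlabeled points can only help through a property of $\Sigma$ that the labeled sample fails to inherit.
\end{rmk}

Large signals can be handled by iterating Definition~\ref{tosup}. The guarantee then holds in probability.

\begin{prop}\label{snr}
Let $R\geq1$ and $K=\lceil\log_2(10R)\rceil$. Assume that a denoiser satisfies $\E\|\hat\mu-X\beta^*\|^2\leq\Delta_0$ for every $n\times p$ matrix $X$ and every $\beta^*\in\mathcal B$ with $\|X\beta^*\|^2\leq100nR^2$. If $n\geq400K\Delta_0$, then $K+1$ calls to it give a supervised predictor such that
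$$
\PP\left((\hat y-x\beta^*)^2\leq 100\Delta_0/n\right)\geq0.9
$$
for every design distribution and every $\beta^*\in\mathcal B$ with $\E(x\beta^*)^2\leq R^2$.
\end{prop}

By Lemma~\ref{lemA} below, a transductive predictor with risk $\Delta_1/n_1$ for $n_1=\lceil100nR^2\rceil$ labels provides such a denoiser, with $\Delta_0=27\Delta_1+2$. The number of operations is then polynomial in $R$ as well.

We now show that none of these equivalent objectives can be met at the rate of an SI.

\begin{thm}\label{hard}
There is an absolute constant $c_0>0$ with the following property. Consider any polynomial denoiser, or any polynomial transductive predictor for Gaussian designs that knows $\Sigma$. Let $\Delta$ be taken over moderate instances. Then the inequality
$$
\Delta(s,p)\geq c_0\,\frac{p}{\log p}
$$
holds for infinitely many $p$ and
\begin{enumerate}
\item some $s\leq p\exp(-(\log p)^\gamma)$, if Assumption LPN$(\theta)$ is satisfied and $0<\gamma<2-1/\theta$;
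\item some $s\leq p^{1-c}$, if Assumption CLWE is satisfied. Here $c>0$ depends on $\delta_0$ and on the running time of the estimator.
\end{enumerate}
\end{thm}

At these sparsity levels, a polynomial denoiser improves on the guarantee of ordinary least squares by at most a logarithmic factor. In particular, under either assumption, no polynomial estimator satisfies $\Delta(s,p)\leq Cs(\log p)^A$ for all $s$ and $p$, whatever the constant $A$. Under Assumption CLWE, the loss with respect to best subset selection is a power of $p$. The hard design is simple: it describes polynomial regression with a small fraction of corrupted responses.

\section{The well-conditioned case}\label{well}

\subsection{General remarks}

We now place a hypothesis on the population. It is stronger than any of the usual restricted eigenvalue conditions on $\Sigma$, and this makes our lower bound stronger.

\begin{description}
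\item[Assumption $W$:] we have $n\leq p$ and $\frac12I\preceq\Sigma\preceq2I$. Moreover, $\|x\|^2\leq2p$ and $|x\beta^*|\leq1$ almost surely.
\end{description}

The Transductive LASSO of \cite[Section 4]{AH09} is built on a preliminary estimator $\check Y$ of the labels of $Z$. We use it with unit weights and the following choice of $\check Y$.

\begin{dfn}\label{TL}
Let $Z$ have rows $x_1,\ldots,x_m$, and put $\hat\Sigma=Z'Z/m$. Let $\hat v_j$ be the average over $i\leq n$ of the products $x_{i,j}y_i$, each clipped to $[-\tau,\tau]$ with $\tau=\sqrt{n/\log p}$. Let $\check Y=Z\hat\Sigma^{+}\hat v$, where $\hat\Sigma^+$ is the pseudo-inverse, and
$$
\hat\beta\in\arg\min_{\beta\in\R^p}\Bigl\{\frac1m\|\check Y-Z\beta\|^2+2\lambda\|\beta\|_1\Bigr\},\qquad\lambda=14\sqrt{\frac{\log p}{n}} .
$$
The prediction at $x$ is $x\hat\beta$ clipped to $[-1,1]$.
\end{dfn}

\subsection{Few labels, many unlabeled points}

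Here is our main result.

\begin{thm}\label{sep}
Consider the instances that satisfy Assumption $W$, and let $\Delta$ be taken over this class.
\begin{enumerate}
\item If $m\geq64p\log p$, the Transductive LASSO satisfies $\Delta(s,p)\leq Cs\log p$.
\item A supervised predictor that enumerates the supports of size $s$ satisfies $\Delta(s,p)\leq Cs\log p$.
\item Consider any polynomial supervised predictor. If Assumption LPN$(\theta)$ is satisfied and $0<\gamma<2-1/\theta$, then for infinitely many pairs $(s,p)$,
$$
\Delta(s,p)\geq s\exp\left((\log p)^\gamma\right).
$$
If Assumption CLWE is satisfied, there is $c>0$, depending on the predictor, such that $\Delta(s,p)\geq sp^{c}$ for infinitely many pairs $(s,p)$.
\end{enumerate}
\end{thm}

The first point is a variant of the bounds of \cite{KLT11,BDGP18}, and is included for comparison. Taken together, the three points say that in the regime $n\leq p<m$, the unlabeled points replace an exhaustive search by a convex program, and that no polynomial method can do without them.

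The last two points rest on the following proposition, which needs no complexity assumption. It shows that Assumption $W$ does not make the supervised problem easier than denoising on an arbitrary moderate design.

\begin{prop}\label{worthless}
Let $\Delta_{\rm den}$ refer to a denoiser on moderate instances, and $\Delta_{\rm sup}$ to a supervised predictor under Assumption $W$. Using polynomially many calls and standard linear algebra, one can turn
\begin{enumerate}
\item any denoiser into a supervised predictor with $\Delta_{\rm sup}(s,p)\leq4\Delta_{\rm den}(s,p)$;
\item any supervised predictor into a denoiser with
$$
\Delta_{\rm den}(s,q)\leq27\,\Delta_{\rm sup}(s+1,10^6q^{15})+461 .
$$
\end{enumerate}
\end{prop}

\begin{rmk}
In the hard populations, $\Sigma$ owes its good conditioning to rare points, orthogonal to $\beta^*$, that appear in $Z$ but typically not in $X$. Some feature of this kind is needed. For sub-Gaussian rows, the labeled sample inherits the restricted eigenvalue condition from $\Sigma$ \cite{RZ13}, and the usual LASSO suffices.
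\end{rmk}

\section{Conclusion}

Under either complexity assumption, transduction has a precise role in polynomial-time sparse regression. It allows the hypothesis on the design to be moved from the labeled sample to the population, which no polynomial supervised method can do. It does not allow this hypothesis to be dropped.

We have not determined the size of the gaps. Our exponent $c$ is small and depends on the estimator, whereas the conjecture used in \cite{BDT24,KKMR24} gives a factor of nearly $s$ for unknown covariance. Our results also leave open whether some polynomial estimator has $\Delta(s,p)$ polynomial in $s$ and $\log p$ on every design.

\section{Proofs}\label{proofs}

We argue with real numbers. In the proofs of the lower bounds, the fixed designs are rational. All other inputs of the estimators are random signs or continuous variables, obtained by arithmetic, elementary functions and matrix square roots. Polynomially many of their digits can be simulated in polynomial time, with an exponentially small error in total variation.

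\subsection{Two useful Lemmas}

\begin{lemma}\label{lemA}
In Definition~\ref{toden}, assume that $\mu=X\beta^*$ satisfies $\|\mu\|^2\leq n$. Assume also that the predictor has risk at most $\rho$ for the design $\cN(0,\Gamma)$ and the parameter $\beta^*$. Then $\E\|\hat\mu-\mu\|^2\leq27n\rho+2$.
\end{lemma}

\begin{proof}
An $n\times N$ standard Gaussian matrix has norm at least $\sqrt n+\sqrt N+z$ with probability at most $e^{-z^2/2}$ \cite{DS01}. Taking $z=\sqrt n$, the event $\mathcal G=\{\|G\|<1\}$ fails with probability at most $e^{-n/2}$. Its complement therefore contributes at most $ne^{-n/2}\leq1$ to the error.

The rows of $GX$ and the points $g_k'X/(3\sqrt n)$ are i.i.d.\ $\cN(0,\Gamma)$. On $\mathcal G$, given $G$, the vector
$$
\tilde Y-\tilde X\beta^*=G\varepsilon+(I-GG')^{1/2}\zeta
$$
is standard Gaussian. So on $\mathcal G$ our sample coincides with a sample from the model \eqref{model}. Write $3\sqrt n\,\hat y_k=g_k'\mu+\delta_k$, and let $V$ be the conditional expectation of $\delta_1^2$ given $(G,Y,\zeta)$. Then $\E[V\mathbf 1_{\mathcal G}]\leq9n\rho$.

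Let $g\sim\cN(0,I_N)$. We have $\E\|g\|\geq\E\|g\|_1/\sqrt N\geq\sqrt{N/2}$. By rotation invariance,
$$
\E\,\omega(g)g'=I,\qquad\E\,\omega(g)\omega(g)'\preceq2I,\qquad\|\omega(g)\|^2\leq2N .
$$
Given $(G,Y,\zeta)$, the vector $\hat\mu$ is an average of $M$ i.i.d.\ terms. Its bias is the conditional mean of $\delta_1\omega(g_1)$, whose squared norm is at most $2V$ by the Cauchy--Schwarz inequality. Its total variance is at most $4N(\|\mu\|^2+V)/M\leq1+V$. The contribution of $\mathcal G$ is thus at most $1+27n\rho$.
\end{proof}

\begin{lemma}\label{lemB}
In Definition~\ref{tosup}, assume that $\mathcal D$ has risk at most $\rho$ for the parameter $\beta^*$, on every matrix $A$ to which it is applied and that satisfies $\|A\beta^*\|^2\leq n$. The bounded version has risk at most $4\rho$ when $|x\beta^*|\leq1$ almost surely. The Gaussian version has risk at most $47\rho+C/n$ on Gaussian designs with $\E(x\beta^*)^2\leq1$.
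\end{lemma}

\begin{proof}
Let $\mu=X_+\beta^*/L$. Let $\E^*$ refer to the ideal experiment, in which $W_n$ is drawn from $\cN(\mu_n,1)$. The ratio of the densities of $\cN(0,1/2)$ and $\cN(z,1)$ at a point $y$ is
\begin{equation}\label{ratio}
\sqrt2\,\exp\left(z^2-(y+z)^2/2\right)\leq\sqrt2\,e^{z^2}.
\end{equation}
In the ideal experiment, $W-\mu$ is standard Gaussian and independent of $X_+$. The law of $(X_+,W)$ is then invariant under every possible value of $O$, so $(OX_+,OW)$ is independent of $O$.

Put $\nu=O\mu$ and $\delta=\mathcal D(OX_+/L,OW)-\nu$, and let $u$ be the last column of $O$. Under $\E^*$, the vector $u$ is independent of $(\nu,\delta)$, and
$$
\E^*\left[\|\delta\|^2\,\mathbf 1\{\|\nu\|^2\leq n\}\right]\leq n\rho .
$$
We have $\mu_n=u'\nu$, and the prediction error is $Lu'\delta$. By \eqref{ratio}, the risk is at most
\begin{equation}\label{change}
\sqrt2\,L^2\,\E^*\left[e^{(u'\nu)^2}(u'\delta)^2\right].
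\end{equation}
In the bounded version, $|u'\nu|\leq1$, $\|\nu\|^2\leq n$, and $u$ is a uniform coordinate vector. So \eqref{change} is at most $\sqrt2\,e\rho\leq4\rho$.

In the Gaussian version, $u$ is uniform on the sphere. For a fixed vector $v$, the even moments of $u'v$ are at most those of $\cN(0,\|v\|^2/n)$. On the event $\mathcal E=\{\|\nu\|^2\leq n/8\}$, integrating over $u$ therefore gives
$$
\E_u\,e^{2(u'\nu)^2}\leq\sqrt2,\qquad\E_u(u'\delta)^4\leq3\|\delta\|^4/n^2 .
$$
By the Cauchy--Schwarz inequality, $\mathcal E$ contributes at most $16\sqrt2\cdot2^{1/4}\sqrt3\,\rho\leq47\rho$ to \eqref{change}.

The $\mu_i$ are i.i.d.\ centered Gaussian variables with variance at most $1/16$. Hence $\PP(\mathcal E^c)\leq\PP(\chi_n^2>2n)\leq e^{-n/8}$ and $\E^*e^{4\mu_n^2}\leq\sqrt2$. Also $\E^*(u'\delta)^8\leq C$, because $\|\delta\|\leq\sqrt n+\|\nu\|$. By H\"older's inequality with exponents $(4,4,2)$, the event $\mathcal E^c$ contributes at most $Ce^{-n/16}\leq C/n$.
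\end{proof}

\subsection{Proof of Theorem \ref{equiv} and Proposition \ref{snr}}

\begin{proof}[Proof of Theorem \ref{equiv}]
Apply Lemma~\ref{lemA} with $N=n$, noting that $(\beta^*)'\Gamma\beta^*\leq1/9$. This gives the first point. The second follows from Lemma~\ref{lemB}. Neither construction changes the parameter, so it remains in $\mathcal B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{snr}]
Put $\tau_k=2^{K-k}$ and $\hat y_{-1}=0$. For $k=0,\ldots,K$, draw $W_i\sim\cN(y_i,\tau_k^2-1)$ for $i<n$, and $W_n\sim\cN(\hat y_{k-1},\tau_k^2/2)$. Apply the denoiser to $(X_+/\tau_k,W/\tau_k)$, after a fresh uniform permutation of the rows. Let $\hat y_k$ be $\tau_k$ times the fitted value at $x$. The prediction is $\hat y_K$.

Consider the events
$$
\mathcal E=\{\|X_+\beta^*\|^2\leq100nR^2\},\qquad\mathcal A_k=\{|\hat y_{k-1}-x\beta^*|\leq\tau_k\}.
$$
By Markov's inequality, $\mathcal E$ and $\mathcal A_0$ each fail with probability at most $0.01$.

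Condition on everything drawn before step $k$. On $\mathcal A_k$, by \eqref{ratio}, the density of $W_n$ is at most $4$ times that of $\cN(x\beta^*,\tau_k^2)$. Replace $W_n$ by a variable with the latter law, and then drop the indicator of $\mathcal A_k$. The rows and their labels are now exchangeable, and $\mathcal E$ is invariant under permutations. As in Lemma~\ref{lemB}, we obtain
$$
\E\left[(\hat y_k-x\beta^*)^2\,\mathbf 1_{\mathcal A_k\cap\mathcal E}\right]\leq4\tau_k^2\Delta_0/n .
$$
For $k<K$, this gives $\PP(\mathcal E\cap\mathcal A_k\cap\mathcal A_{k+1}^c)\leq16\Delta_0/n$. For $k=K$, it shows that the event $\mathcal E\cap\mathcal A_K\cap\{(\hat y_K-x\beta^*)^2>100\Delta_0/n\}$ has probability at most $0.04$. The total probability of failure is at most $0.06+16K\Delta_0/n\leq0.1$.
\end{proof}

\subsection{Proof of Theorem \ref{hard}}

We attach to each pair $(t,b)$ a hidden variable $U\in[-1,1]$. For LPN, $U$ is the sign before the flip. For CLWE, $U=\cos(2\pi\vartheta)$, where $\vartheta$ is the phase before the noise $\xi$ is added.

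The null laws have the same form, with a uniform sign or a uniform phase $\vartheta$ independent of $t$. Under them, $U$ is symmetric and independent of $t$. In all cases $\E U^2\geq1/2$.

We request $N$ pairs, where $N$ is defined from an integer $D$ as follows.
\begin{itemize}
\item For LPN, fix a rational $\theta'\in(1/2,\theta)$ with $\gamma<2-1/\theta'$. Put $D=2\lceil d^{\theta'}\rceil$ and $H=(8d)^D$.
\item For CLWE, fix a small rational $\alpha>0$. Put $D=\lceil\alpha d\rceil$ and $H=(4\pi ed/D)^D$.
\end{itemize}
In both cases $N=\lceil H^2\rceil$. The algorithm built below runs in time $N^{A}$, where $A$ depends only on the estimator. For LPN, $\log N=O(d^{\theta'}\log d)$. For CLWE, $(\log N)/d$ tends to $2\alpha\log(4\pi e/\alpha)$, which is small with $\alpha$. So, for a suitable $\alpha$ and all large $d$, we have $\log N\leq d/4$, and $N^A$ is below the running time in the assumption. All limits below are taken as $d\to\infty$.

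The first lemma shows that the planted signal is sparse in a public design.

\begin{lemma}\label{sparse}
There are integers $p\in[N,2N]$ and $s$, with $s\leq p\exp(-(\log p)^\gamma)$ for LPN and $s\leq p^{1-c}$ for CLWE, such that the following holds for large $d$. From $t_1,\ldots,t_N$, one can compute in time polynomial in $N$ a rational $N\times p$ matrix $X$ with entries in $[-1/p,1/p]$. Under the planted law, with probability tending to $1$, some $\beta$ satisfies
$$
\|\beta\|_0\leq s,\qquad\|\beta\|\leq3p^2,\qquad\|X\beta-(U_1,\ldots,U_N)'\|\leq2N^{-1/2}.
$$
\end{lemma}

\begin{proof}
We first build a row vector $\psi(t)\in[-1,1]^r$, with $r\leq H$, that does not depend on the secret. We also build a vector $v$, depending on the secret, such that $\|v\|\leq H$ and $|\psi(t)v|\leq H$ for all $t$. They will satisfy $|\psi(t)v-U|\leq1/N$, except on an event of small probability $\epsilon$.

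\emph{LPN.} Let $\psi(t)$ list the multilinear monomials of degree at most $D$, so that $r\leq(d+1)^D$. Let $\ell(t)=\sum_{j\in J}(1-t_j)/2$, so that $U=(-1)^{\ell(t)}$. Put $\ell_0=\lfloor|J|/2\rfloor-D/2$ and
$$
Q(t)=(-1)^{\ell_0}\sum_{j=0}^D(-2)^j\binom{\ell(t)-\ell_0}{j}.
$$
This is a polynomial of degree at most $D$, so $Q(t)=\psi(t)v$ on the cube for some $v$. By the binomial formula, $Q(t)=U$ whenever $\ell_0\leq\ell(t)\leq\ell_0+D$. Otherwise $|\ell(t)-|J|/2|\geq D/2$. By Hoeffding's inequality, we may take $\epsilon=2\exp(-D^2/(2d))$.

Since $|\ell(t)-\ell_0|\leq2d$, the $j$-th binomial coefficient is at most $(2d)^j$ in absolute value. Hence $|Q|\leq H$ on the cube, and $\|v\|\leq H$ by Parseval's identity.

\emph{CLWE.} For a multi-index $\nu$ with $|\nu|\leq D$, put
$$
\psi_\nu(t)=\sqrt{|\nu|!/\nu!}\;\bigl(t/(2\sqrt d)\bigr)^\nu\;\mathbf 1\{\|t\|\leq2\sqrt d\}.
$$
We have $r=\binom{d+D}{D}\leq(2ed/D)^D\leq H$. By the multinomial formula, $\sum_{|\nu|=j}\psi_\nu(t)^2\leq1$ for each $j$.

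Let $z=2\pi\sqrt d\,w't$, so that $U=\cos z$. When $\|t\|\leq2\sqrt d$,
$$
\frac{z^j}{j!}=\frac{(4\pi d)^j}{j!}\sum_{|\nu|=j}\sqrt{j!/\nu!}\;w^\nu\,\psi_\nu(t),\qquad\text{and}\qquad\sum_{|\nu|=j}\frac{j!}{\nu!}\,w^{2\nu}=1 .
$$
Let $v$ be the vector of coefficients of the Taylor polynomial of order $D$ of $\cos z$. Both $\|v\|$ and $|\psi(t)v|$ are at most $\sum_{j\leq D}(4\pi d)^j/j!\leq H$.

Put $z_0=\frac{D}{2e}\left(\frac{D}{4\pi ed}\right)^2$. For $|z|\leq z_0$, the Taylor remainder is at most
$$
(ez_0/D)^D=2^{-D}H^{-2}\leq1/N .
$$
Since $z\sim\cN(0,4\pi^2d)$, we may take $\epsilon=2\exp(-z_0^2/(8\pi^2d))+e^{-d/2}$. As $z_0$ is at least a constant times $d$, this is exponentially small in $d$.

\emph{The design.} Let $\Psi$ have rows $\psi(t_i)$, rounded to precision $N^{-4}$ within $[-1,1]$. Put
$$
p=r+N,\qquad X=\frac1p\,(\Psi\;\;I_N),\qquad s=\lceil\sqrt N+N\sqrt\epsilon\,\rceil .
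$$
Call $i$ \emph{bad} if $|\psi(t_i)v-U_i|>1/N$. By Markov's inequality, with probability at least $1-\sqrt\epsilon$, at most $N\sqrt\epsilon$ indices are bad.

Put $o_i=U_i-\psi(t_i)v$ for bad $i$, and $o_i=0$ otherwise. Let $\beta$ be $p$ times the concatenation of $v$ and $o$. Then $\|\beta\|_0\leq s$ and
$$
\|\beta\|\leq p\left(H+\sqrt N(H+1)\right)\leq3p^2 .
$$
Each coordinate of $X\beta$ is within $1/N+N^{-4}\|v\|_1\leq2/N$ of $U_i$.

It remains to bound $s$. For LPN, $\log(1/\epsilon)$ is of order $d^{2\theta'-1}$. This is much larger than $(\log p)^\gamma=O((d^{\theta'}\log d)^\gamma)$, because $\gamma\theta'<2\theta'-1$. For CLWE, $\log(1/\epsilon)$ and $\log p$ are both of order $d$. The stated bounds follow.
\end{proof}

The second lemma makes the noise Gaussian. From now on, $a=1/(30\sqrt{\log N})$.

\begin{lemma}\label{kernel}
There is a polynomial-time randomized map $b\mapsto y$ with the following property. Given the hidden sign or phase, the law of $y$ is within $CN^{-4}$ of $\cN(aU,1)$ in total variation.
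\end{lemma}

\begin{proof}
We first exhibit functions $h_0=1,h_1,\ldots,h_d$, with $|h_k|\leq2$, such that $h_k(b)$ has conditional mean $U^k$. For LPN, take $h_k=1$ for even $k$ and $h_k(b)=2b$ for odd $k$. For CLWE, take
$$
h_k(b)=2^{-k}\sum_{j=0}^k\binom kj\,e^{2\pi^2(k-2j)^2/d^4}\cos\bigl(2\pi(k-2j)b\bigr).
$$
Indeed, $\E\cos(2\pi l(\vartheta+\xi))=e^{-2\pi^2l^2/d^4}\cos(2\pi l\vartheta)$ for each integer $l$, and $|h_k|\leq e^{2\pi^2/d^2}\leq2$ for large $d$.

Let $\phi$ be the standard Gaussian density, and expand
$$
\frac{\phi(y-au)}{\phi(y)}=e^{ayu-a^2u^2/2}=\sum_{k\geq0}c_k(y)u^k .
$$
Then $c_0=1$ and $\int\phi\,c_k=0$ for $k\geq1$. Moreover, for every $z>0$,
\begin{equation}\label{series}
\sum_{k\geq0}|c_k(y)|z^k\leq e^{a|y|z+a^2z^2/2}.
\end{equation}
Put $\Lambda(y,b)=\sum_{k\leq d}c_k(y)h_k(b)$ and $y_0=3\sqrt{\log N}$, so that $ay_0=1/10$. Let $|y|\leq y_0$. Inequality \eqref{series} with $z=1$ gives $|\Lambda(y,b)-1|\leq1/4$. With $z=e$, it gives
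$$
\sum_{k>d}|c_k(y)|\leq2e^{-d}\leq2N^{-4}.
$$

We draw $y$ from the density proportional to $\phi(y)\Lambda(y,b)\mathbf 1\{|y|\leq y_0\}$, by rejection from $\phi$. Since $\int\phi\Lambda=1$ on the whole line, the normalizing constant differs from $1$ by at most
$$
2\int_{|y|>y_0}\phi(y)\,e^{a|y|+a^2/2}\,dy\leq CN^{-4}.
$$
On $[-y_0,y_0]$, the conditional mean of $\phi(y)\Lambda(y,b)$ is $\phi(y)\sum_{k\leq d}c_k(y)U^k$. This is within $2N^{-4}\phi(y)$ of $\phi(y-aU)$. Finally, $\cN(aU,1)$ puts mass at most $CN^{-4}$ outside this interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Consider a polynomial denoiser, and suppose that $\Delta(s,p)\leq a^2N/128$ for all large $d$, where $s$ and $p$ are those of Lemma~\ref{sparse}. We build an algorithm that succeeds.

Form $X$ by Lemma~\ref{sparse}, and form $Y\in\R^N$ by applying Lemma~\ref{kernel} to each $b_i$. Draw $\zeta\sim\cN(0,I_N)$ and put $Y^\pm=(Y\pm\zeta)/\sqrt2$. Run the denoiser on $(X,Y^+)$, stopping it at its time bound if necessary. Let $\hat\mu$ be its output, projected on the ball of radius $\sqrt N$. We answer ``planted'' if and only if
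$$
T=2\hat\mu'Y^--\|\hat\mu\|^2>a^2N/16 .
$$

\emph{Planted law.} Condition on the secret and on the $t_i$. With probability tending to $1$, the vector $\beta$ of Lemma~\ref{sparse} exists and $\sum_iU_i^2\geq N/3$. Put $\beta^*=a\beta/\sqrt2$ and $\mu=X\beta^*$. The instance $(X,\beta^*)$ is moderate, and $a^2N/8\leq\|\mu\|^2\leq N$.

By the two lemmas, up to an error $o(1)$ in total variation, $Y^+$ and $Y^-$ are independent with law $\cN(\mu,I)$. By Markov's inequality, $\|\hat\mu-\mu\|^2\leq a^2N/32$ with probability at least $3/4$. Given $\hat\mu$, the statistic $T$ has mean $\|\mu\|^2-\|\hat\mu-\mu\|^2$ and variance at most $4N$. Since $\sqrt N=o(a^2N)$, we have $T>a^2N/16$ with probability at least $3/4-o(1)$.

\emph{Null law.} Up to an error $o(1)$ in total variation, $Y^\pm=\mu+\varepsilon^\pm$, where $\varepsilon^+$ and $\varepsilon^-$ are independent standard Gaussian vectors. Here the $\mu_i=aU_i/\sqrt2$ are i.i.d., symmetric and independent of $X$.

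Given $(X,Y^+,\hat\mu)$, the coordinates of $Y^-$ are independent, with variances at most $2$ and means $\bar\mu_i=\E[\mu_i\mid Y_i^+]$. By symmetry,
$$
\E\bigl[\mu_i\bigm|Y_i^+,|\mu_i|\bigr]=|\mu_i|\tanh(|\mu_i|Y_i^+).
$$
So $|\bar\mu_i|\leq a^2|Y_i^+|/2$, and $\E\|\bar\mu\|^2\leq a^4N$. The conditional mean of $T$ is $2\hat\mu'\bar\mu-\|\hat\mu\|^2\leq\|\bar\mu\|^2$, and its conditional variance is at most $8N$. Since $a\to0$, the probability that $T>a^2N/16$ tends to $0$.

This contradicts the assumption. Hence, for infinitely many $d$,
$$
\Delta(s,p)>\frac{a^2N}{128}\geq\frac{p}{230400\,\log p}.
$$

Now consider a polynomial transductive predictor. If $(X,\beta^*)$ is moderate, with $n$ rows, then so is the Gaussian instance $(\Gamma,\beta^*)$ of Definition~\ref{toden}. By Lemma~\ref{lemA}, we obtain a polynomial denoiser whose $\Delta$ is at most $27$ times that of the predictor, plus $2$. The result follows after decreasing $c_0$.
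\end{proof}

\subsection{Proof of Proposition \ref{worthless}}

\begin{proof}[Proof of Proposition \ref{worthless}]
Under Assumption $W$, we have $X_+'X_+\preceq2pnI$ and $\|\beta^*\|\leq\sqrt2$. Dividing the covariates by $\sqrt{2p}$ multiplies the parameter by $\sqrt{2p}$, and yields a moderate instance. The first point then follows from the bounded version of Lemma~\ref{lemB}.

For the second point, let $(X,\beta^*)$ be a moderate denoising instance with $N$ rows and $q$ columns. Put
$$
\kappa=10q^2,\qquad n=\kappa^2N,\qquad p=10^6q^{15},\qquad\eta=n^{-2}.
$$
Since $N\leq q$, we have $n\leq\kappa^3$ and $n^3\leq p$. We build a predictor with $n$ labels for the design $x\sim\cN(0,\Gamma)$, where $\Gamma=X'X/(9n)$. Note that $\kappa^2\Gamma\preceq I/9$, and that $x\beta^*$ has variance at most $1/(9\kappa^2)$.

\emph{The predictor.} Replace each point $x$, labeled or new, by
$$
\tilde x=(x_0,\;\kappa x,\;\sigma_1,\ldots,\sigma_{p-q-1}),
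$$
where $x_0$ and the $\sigma_j$ are fresh uniform signs. Replace its label $y$, if any, by $y+x_0/2$. The new data follow the model \eqref{model}, with a parameter $\tilde\beta$ obtained by concatenating $1/2$, $\beta^*/\kappa$ and zeros. This parameter has at most $s+1$ nonzero coordinates.

Run the given supervised predictor on the new data, and clip its output $\hat y$ to $[-1,1]$. Return $\hat y-x_0/2$, where $x_0$ is the sign attached to the new point.

\emph{A nearby well-conditioned population.} This population is only used in the analysis. Let $v\in\R^{q+1}$ be the unit vector proportional to the first $q+1$ coordinates of $\tilde\beta$. Let $e_0$ be the first coordinate vector, and
$$
\mathcal A=\{|x\beta^*|\leq1/2,\ \|\kappa x\|^2\leq p\}.
$$
The Gaussian tail bound and Markov's inequality give $\PP(\mathcal A^c)\leq2e^{-\kappa^2}+q/(9p)\leq\eta$.

Define a law $P$ by changing the first $q+1$ coordinates of $\tilde x$ as follows. With probability $1-\eta$, they are $(x_0,\kappa x\mathbf 1_{\mathcal A})$. With probability $\eta$, they are uniform on the sphere of radius $\sqrt{q/\eta}$ in the hyperplane $v^\perp$. The remaining coordinates are unchanged.

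Since $q/\eta\leq p$, we have $\|\tilde x\|^2\leq2p$ and $|\tilde x\tilde\beta|\leq1$ almost surely under $P$. The Gram matrix of $P$ is block diagonal. Its second block is the identity, and its first block is
$$
(1-\eta)\begin{pmatrix}1&0\\0&\Gamma_1\end{pmatrix}+I-vv',\qquad\text{where}\quad0\preceq\Gamma_1\preceq I/9 .
$$
The norm of $e_0e_0'-vv'$ is the sine of the angle between $e_0$ and $v$. It is at most $2\|\beta^*\|/\kappa\leq1/5$. So the Gram matrix is within $1/5+1/9+\eta<1/2$ of the identity in operator norm. Thus $(P,\tilde\beta)$ satisfies Assumption $W$.

\emph{The risk.} The $n+1$ points $\tilde x$ can be coupled with $n+1$ points drawn from $P$, with the same noise, so that all of them agree except with probability $2\eta(n+1)\leq4/n$. The event of agreement contributes at most $\Delta_{\rm sup}(s+1,p)/n$ to the risk.

On its complement, let $z=x\beta^*$ for the new point. The loss is at most $(3/2+|z|)^2$. This is at most $4$ if $|z|\leq1/2$, and at most $64z^4$ otherwise. Since $64\,\E z^4\leq3/\kappa^4\leq1/n$, the risk of our predictor is at most
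$$
\frac{\Delta_{\rm sup}(s+1,p)+17}{n}.
$$
Lemma~\ref{lemA} now gives a denoiser with $\E\|\hat\mu-X\beta^*\|^2\leq27\Delta_{\rm sup}(s+1,p)+461$.
\end{proof}

\subsection{Proof of Theorem \ref{sep}}

\begin{proof}[Proof of Theorem \ref{sep}]
\emph{First point.} We use two standard inequalities.
\begin{itemize}
\item The matrix Chernoff bound \cite[Theorem 1.1]{Tro12}. Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $B$, whose mean is $\succeq\lambda_0I$. Its smallest eigenvalue is below $\lambda_0/2$ with probability at most $pe^{-\lambda_0/(8B)}$.
\item Bernstein's inequality \cite[Section 2.8]{BLM13}. Consider $k$ i.i.d.\ centered variables, bounded by $B$ and with variance at most $V$. Their average exceeds $\sqrt{2Vz/k}+Bz/(3k)$ in absolute value with probability at most $2e^{-z}$.
\end{itemize}
The first, with $B=2p$ and $\lambda_0=m/2$, gives $\hat\Sigma\succeq I/4$ with probability at least $1-1/p$.

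We apply the second with $z=2\log p$, to each coordinate. We have $\E(x_{i,j}y_i)^2\leq4$, so clipping moves the mean of $x_{i,j}y_i$ by at most $4/(4\tau)=\sqrt{\log(p)/n}$. Taking $V=4$ and $B=2\tau$, with probability at least $1-2/p$,
$$
\|\hat v-\Sigma\beta^*\|_\infty\leq\frac{19}{3}\sqrt{\frac{\log p}{n}} .
$$
For the $m$ variables $x_{i,j}\,x_i\beta^*$, we take $V=2$ and $B=2\sqrt{2p}$. With probability at least $1-2/p$,
$$
\|(\hat\Sigma-\Sigma)\beta^*\|_\infty\leq\frac{0.4}{\sqrt p}\leq\frac12\sqrt{\frac{\log p}{n}} .
$$
So, with probability at least $1-5/p$, we have both $\hat\Sigma\succeq I/4$ and $\|\hat v-\hat\Sigma\beta^*\|_\infty\leq\lambda/2$.

On this event, the criterion of Definition~\ref{TL} equals $\beta'\hat\Sigma\beta-2\hat v'\beta+2\lambda\|\beta\|_1$, up to a constant. Let $\delta=\hat\beta-\beta^*$, and let $S$ be the support of $\beta^*$. Comparing the criterion at $\hat\beta$ and at $\beta^*$ gives
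$$
\frac14\|\delta\|^2\leq\delta'\hat\Sigma\delta\leq\lambda\|\delta\|_1+2\lambda\left(\|\delta_S\|_1-\|\delta_{S^c}\|_1\right)\leq3\lambda\sqrt s\,\|\delta\| .
$$
Hence $\delta'\Sigma\delta\leq2\|\delta\|^2\leq288\lambda^2s$. Outside this event the loss is at most $4$. As $n\leq p$, the risk is at most $288\lambda^2s+20/p\leq Cs\log(p)/n$.

\emph{Second point.} Let $\hat\beta$ be the least-squares estimator over $s$-sparse vectors. On any design,
$$
\|X(\hat\beta-\beta^*)\|\leq2\max_{|J|\leq2s}\|\Pi_J\varepsilon\|,
$$
where $\Pi_J$ is the projection on the span of the columns in $J$. A union bound on $\chi^2$ tails gives $\E\|X(\hat\beta-\beta^*)\|^2\leq Cs\log p$. We conclude by the first point of Proposition~\ref{worthless}.

\emph{Third point.} The second point of Proposition~\ref{worthless} turns the predictor into a polynomial denoiser. Under LPN$(\theta)$, apply Theorem~\ref{hard} to this denoiser, with some $\gamma'\in(\gamma,2-1/\theta)$. For infinitely many $q$, there is $s\leq q\exp(-(\log q)^{\gamma'})$ such that, with $p=10^6q^{15}$,
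$$
\Delta_{\rm sup}(s+1,p)\geq\frac1{27}\left(\frac{c_0\,q}{\log q}-461\right).
$$
Since $\log p\leq16\log q$ for large $q$, the right-hand side eventually exceeds $(s+1)\exp((\log p)^\gamma)$. Under CLWE, the same inequality holds with $s\leq q^{1-c}$, and its right-hand side eventually exceeds $(s+1)p^{c/20}$.
\end{proof}

\end{document}
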